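# Phase transitions in the Jarzynski estimator along a single trajectory of an ideal gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal gas of $N$ particles is drawn once from the canonical ensemble and then moves freely in a box. At $M=e^{\rho N+o(N)}$ prescribed times, separated by at least a fixed interval, one records the work of suddenly switching on a bounded, piecewise $C^2$ one-body potential. We prove limit laws for the resulting Jarzynski estimator as $N\to\infty$, with $\rho$ different from at most four critical values. Below a threshold equal to the Shannon entropy of the Fourier spectrum of the one-particle Boltzmann factor, every such schedule is asymptotically equivalent to $M$ independent experiments: it has the bias and the fluctuations of the random energy model. This threshold is sharp. Above it, periodic measurements follow a second random energy model, built on Fourier modes, and their error is exponentially smaller than that of independent experiments. The fluctuations are then symmetric stable (semistable in lattice cases) and, for continuous potentials, eventually Cauchy. We also prove an exponential law for the waiting time until a macroscopic density fluctuation is observed.

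## I. Introduction

A thermodynamic average can be realized by preparing many copies of a system, or by watching one copy for a long time. Suárez, Silbey and Oppenheim [1] list a limited number of measurements and a limited time span among the conditions for a thermodynamic description, and regard the two as equivalent for ergodic systems. They study the first limitation through the Jarzynski equality [2]. When the number $M$ of independent experiments is exponential in the system size $N$, the Jarzynski estimator undergoes the freezing transition of the random energy model (REM) [3,4].

The ergodic theorem does not transfer this conclusion to time averages. It takes the limit of long times at fixed $N$, whereas the transition occurs when time and size grow together. At that scale the estimator depends on exponentially rare configurations, and all $M$ observations are functions of only $2N$ initial coordinates.

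We settle the question for the ideal gas, including the compression experiment of [1]. This gas is not ergodic on its energy surface. Its positions do equidistribute for almost all velocities, however, so infinite-time averages of the work agree with canonical averages. Our main result is that the equivalence of time and ensemble sampling extends to the limit laws of the estimator up to an explicit value of $N^{-1}\log M$, and fails beyond it. The failure is a further phase transition, which independent experiments do not have.

The limit laws for independent samples are known. They were found for the REM in [5], for general random exponentials in [6], and for products of independent factors in [7,8]. For the ideal gas, Frisch [9] computed mean recurrence times, and Beck [10] and De Bièvre and Parris [11] proved that equilibrium persists for exponentially long times. Kurchan [12] gives a physical argument of REM type for the rare values reached by a chaotic trajectory.

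Periodic observation of the gas is a random translation of a torus. In fixed dimension, Kesten [13] and Dolgopyat and Fayad [14] obtained Cauchy laws for visits to intervals and to random boxes. We take from [14] the idea of treating resonant Fourier modes as a Poisson process. The classification of moments by linear relations is familiar from random lattices [15] and random linear codes [16]. Here the dimension is proportional to the logarithm of the time, and the moments of the untruncated estimator need not describe its limit law. We deal with this by truncating in position space and in Fourier space simultaneously.

Section II describes the measurements, and Section III defines the estimator and the thresholds. Section IV states the results and applies them to the compression experiment. Section V discusses their scope. The proofs are in the appendices.

## II. The Jarzynski equality along a trajectory

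Set $\beta=1$. Consider $N$ noninteracting particles in $[-L,L]$ with reflecting walls, initially in canonical equilibrium. Unfolding the reflections turns the motion into

$$x(t)=\theta+vt\in\mathbb T^N,\qquad \mathbb T=\mathbb R/\mathbb Z .$$

The vector $\theta$ is uniform. In a suitable unit of time, $v$ is an independent standard Gaussian vector. The pair $(\theta,v)$ is the only source of randomness.

An external potential becomes a function $w$ on $\mathbb T$. **Throughout, $w$ is fixed, not almost everywhere constant, and piecewise $C^2$.** The last condition means that $\mathbb T$ is divided into finitely many arcs, on whose closures $w$ has $C^2$ extensions. Jumps are allowed.

In a measurement at time $t$, the potential is switched on suddenly, the work is recorded, and the potential is removed at once. The microstate is unchanged. The recorded work and the Jarzynski equality are

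$$W(t)=\sum_{i=1}^N w(x_i(t)),\qquad \mathbb E\,e^{-W(t)}=e^{-\Delta F},\qquad \Delta F=-N\log\int_{\mathbb T}e^{-w}.$$

A *schedule* is a deterministic sequence $t_1<\dots<t_M$ with $t_{m+1}-t_m\ge\tau_0$, where $\tau_0>0$ is fixed. It may depend on $N$ in any way. It is *periodic* if $t_m=m\tau$ for some $\tau=\tau_N\ge\tau_0$.

## III. Estimation of free energy differences from a single trajectory

Put $f=e^{-w}/\int e^{-w}$ and $\Phi(x)=\prod_i f(x_i)$. The estimator and its normalized exponential are

$$\Delta F_M=-\log\frac1M\sum_{m=1}^M e^{-W(t_m)},\qquad Z=e^{\Delta F-\Delta F_M}=\frac1M\sum_{m=1}^M\Phi(x(t_m)).$$

We write $Z^{\rm ind}$ for the same average over $M$ independent equilibrium configurations.

Let $e(x)=e^{2\pi ix}$ and $\hat f(n)=\int f(x)e(-nx)\,dx$. The results involve two one-particle partition functions,

$$\Lambda(p)=\log\int_{\mathbb T}f^p,\qquad \tilde\Lambda(p)=\log\sum_{n\in\mathbb Z}|\hat f(n)|^p .$$

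They normalize the probability density $h_p=f^pe^{-\Lambda(p)}$ and the probability distribution $\mu_p(n)=|\hat f(n)|^pe^{-\tilde\Lambda(p)}$. The associated entropies are

$$I(p)=\int h_p\log h_p=p\Lambda'(p)-\Lambda(p),$$

$$H(p)=-\sum_n\mu_p(n)\log\mu_p(n)=\tilde\Lambda(p)-p\tilde\Lambda'(p).$$

The function $I$ increases strictly from $I(0)=0$. The function $H$ is finite and strictly decreasing on $(1,\infty)$. Define

$$\rho_1=I(1),\qquad \rho_2=I(2),\qquad \rho_3=H(2),\qquad \rho_4=\lim_{p\downarrow1}H(p).$$

Appendix A shows that

$$0<\rho_1<\rho_2<\rho_3<\rho_4\le\infty, \tag{1}$$

and that $\rho_4$ is finite exactly when $w$ has no jumps. The inequality $\rho_2\le\rho_3$ is Hirschman's entropic uncertainty principle [17].

## IV. Phase transitions in the time-averaged estimator

In Sections IV A and IV B, $N\to\infty$ and $N^{-1}\log M\to\rho\in(0,\infty)$.

We call a law *$p$-semistable* if it is infinitely divisible, has no Gaussian part, and has a nonzero Lévy measure satisfying $\nu(cA)=c^{-p}\nu(A)$ for some $c>1$. It is $p$-stable if this holds for every $c>0$. Such laws have no atoms [22].

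### A. The random energy model regime

**Theorem 1.** *The following statements hold for every sequence of schedules.*

*(a) Suppose $\rho<\rho_2$ and $\rho\ne\rho_1$. Define $p\in(0,2)$ by $I(p)=\rho$. Put $a=0$ if $p<1$ and $a=1$ if $p>1$. There are constants*

$$b_N=\exp\{N(\Lambda'(p)-\rho)+o(N)\},$$

*independent of the schedule, such that the laws of $(Z-a)/b_N$ and $(Z^{\rm ind}-a)/b_N$ are tight and their Lévy distance tends to zero. Every subsequential limit is $p$-semistable, with Lévy measure on $(0,\infty)$. If the law of $w(\theta_1)$ is not supported on an arithmetic progression, the whole sequence converges to a $p$-stable law.*

*(b) If $\rho_2<\rho<\rho_3$, then*

$$\sqrt M\,e^{-N\Lambda(2)/2}\,(Z-1)\ \Longrightarrow\ \mathcal N(0,1). \tag{2}$$

For $Z^{\rm ind}$, the limit (2) holds for every $\rho>\rho_2$. Thus a single trajectory reproduces all three regimes of the REM: biased, unbiased with heavy tails, and Gaussian.

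### B. The dual random energy model

For a periodic schedule, the Fourier mode $k\in\mathbb Z^N$ survives the averaging when $\tau k\cdot v$ is within about $1/M$ of an integer. This has probability of order $1/M$. Most of $\|\Phi\|_2^2$ is carried by about $e^{NH(2)}$ modes. For $\rho<\rho_3$, many of them survive. For $\rho>\rho_3$, typically none does, and the error is set by the largest coefficients among the other modes that survive.

**Theorem 2.** *Let the schedule be periodic.*

*(a) Suppose $\rho_3<\rho<\rho_4$, and define $p\in(1,2)$ by $H(p)=\rho$. There are constants*

$$b_N=\exp\{N\tilde\Lambda'(p)+o(N)\}$$

*such that $(Z-1)/b_N$ is tight and every subsequential limit is symmetric and $p$-semistable. If the finite values of $\log|\hat f(n)|$ do not lie in an arithmetic progression, the whole sequence converges to a symmetric $p$-stable law.*

*(b) If $w$ has no jumps and $\rho>\rho_4$, then $Me^{-N\tilde\Lambda(1)}(Z-1)$ converges to the Cauchy law with characteristic function $\exp(-4|s|/\pi^2)$.*

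**Corollary 3.** *For $\rho<\rho_1$ and any schedule,*

$$N^{-1}(\Delta F_M-\Delta F)\to\rho-\Lambda'(p)>0,\qquad I(p)=\rho,$$

*in probability and in mean. In the remaining phases, $N^{-1}\log|\Delta F_M-\Delta F|$ converges in probability to the exponent in Table I. For periodic schedules and $\rho>\rho_3$, $\rho\ne\rho_4$, this exponent is strictly smaller than the exponent $(\Lambda(2)-\rho)/2$ of independent experiments.*

**Table I.** Error of the estimator in the unbiased phases.

| Range | Schedule | Exponent | Fluctuations |
|---|---|---|---|
| $\rho_1<\rho<\rho_2$ | any | $\Lambda'(p)-\rho$, with $I(p)=\rho$ | skewed (semi)stable |
| $\rho_2<\rho<\rho_3$ | any | $(\Lambda(2)-\rho)/2$ | Gaussian |
| $\rho_3<\rho<\rho_4$ | periodic | $\tilde\Lambda'(p)$, with $H(p)=\rho$ | symmetric (semi)stable |
| $\rho>\rho_4$ | periodic | $\tilde\Lambda(1)-\rho$ | Cauchy |

*Proof.* The limit laws have no atom at zero, so the normalizations determine the exponential order of $Z$ or of $|Z-1|$. Strict convexity and $\Lambda(1)=0$ give $\Lambda'(p)<I(p)$ for $p\ne1$, and $\Lambda(2)<I(2)$.

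The function $q\mapsto(\tilde\Lambda(q)-\rho)/q$ has derivative $(\rho-H(q))/q^2$. For $\rho>\rho_3$, its minimum on $[1,2]$ is the exponent in the table. This minimum is strictly below the value at $q=2$, which is $(\Lambda(2)-\rho)/2$ by Parseval's identity.

All the exponents are therefore negative, and $|\log Z|\sim|Z-1|$ when $\rho>\rho_1$. Convergence in mean follows because $\Delta F_M/N$ is bounded. ∎

Above $\rho_3$ the limit law depends on the schedule. Indeed, take $t_m=Q^m$ and let $Q\to\infty$ at fixed $N$ and $M$. By Eq. (A1) below, the observed configurations become independent. A sufficiently large $Q=Q_N$ therefore retains (2).

Taking $\tau=N$ makes $\tau v$ modulo one uniform up to a vanishing error in total variation. Hence both theorems also hold for the quasi-Monte Carlo rule $M^{-1}\sum_m\Phi(\theta+m\alpha)$, with $\theta$ and $\alpha$ independent and uniform. For these product integrands, $e^{NH(2)}$ is the sharp number of points, on the exponential scale, at which that rule begins to outperform Monte Carlo integration.

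### C. Compression of the gas

In the experiment of [1], the potential equals $\epsilon>0$ in the right half of the box and vanishes in the left half. With $\kappa=\tanh(\epsilon/2)$, we have $|\hat f(n)|=2\kappa/(\pi|n|)$ for odd $n$, and $\hat f(n)=0$ for even $n\neq0$. Let $h_b$ be the binary entropy in natural units, and put $u=\kappa^2/(1+\kappa^2)$. Then

$$I(p)=\log2-h_b\Big(\frac1{1+e^{p\epsilon}}\Big),$$

$$\rho_3=h_b(u)+u\Big[\log\frac{\pi^2}4+\frac{16}{\pi^2}\sum_{n\ge1\ \rm odd}\frac{\log n}{n^2}\Big],\qquad \rho_4=\infty .$$

The bracket is approximately $1.581$. The threshold $\rho_1$ is the value $\gamma_c\log2$ found in [1]. Since $\log3/\log5$ is irrational, the limit in Theorem 2(a) is stable. Its index takes every value in $(1,2)$ as $\rho$ varies.

**Table II.** Thresholds for the compression experiment.

| | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=2$ | $\epsilon=5$ |
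|---|---|---|---|---|
| $\rho_1$ | 0.030 | 0.111 | 0.328 | 0.653 |
| $\rho_2$ | 0.111 | 0.328 | 0.603 | 0.693 |
| $\rho_3$ | 0.307 | 0.743 | 1.238 | 1.473 |

The proof of Theorem 1(a) also gives the statistics of spontaneous compressions.

**Theorem 4.** *Fix $0<\gamma<1/2$. Let $P_N$ be the equilibrium probability that at most $\gamma N$ particles lie in the right half of the box. Observe the gas along any infinite schedule. For every $s>0$, the number of such compressions among the first $\lfloor s/P_N\rfloor$ observations converges to a Poisson variable of mean $s$. In particular, if $m_*$ is the index of the first one, then $P_Nm_*$ converges to an exponential variable of mean one.*

## V. Discussion and conclusions

For the ideal gas, time and repetition are interchangeable throughout the range in which the Jarzynski estimator is biased, and for some distance beyond it. Neither collisions nor a heat bath are needed after the initial preparation. Gaussian fluctuations require enough observations to resolve the distribution $\Phi^2$ in position space. For a periodic schedule, they also require too few observations to resolve $|\hat\Phi|^2$ in Fourier space. The uncertainty principle guarantees a window in which both conditions hold. Beyond it, the regularity of the motion changes the exponential order of the error.

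All probabilities here refer to the single random initial microstate. We have not treated the critical values themselves, averages in continuous time, or interacting particles. We also leave open whether periodic schedules have the smallest possible error above $\rho_3$.

## Appendix A: Preliminary results

Positive constants $c,C$ may change from line to line. They may depend on $w,\tau_0,\rho$, the order $r$ of a moment, and a test function. They do not depend on $N$ or the schedule. We always take $N$ large, and write $[r]=\{1,\dots,r\}$.

### 1. Ordering of the thresholds

The function $f$ is positive and has bounded variation. Thus $\hat f(n)=O(1/|n|)$, and $|\hat f(n)|<\hat f(0)=1$ for $n\ne0$. Since $f$ is not constant, $I'=p\Lambda''>0$ and $H'=-p\tilde\Lambda''<0$.

Without jumps, $\hat f(n)=O(n^{-2})$, so $\rho_4=H(1)<\infty$. With a jump, $\sum|\hat f(n)|=\infty$, so $H(p)\ge\tilde\Lambda(p)\to\infty$ as $p\downarrow1$.

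It remains to prove $I(2)<H(2)$. We use Hopf's lemma, an approach taken from [18]. Put $g=f/\|f\|_2$ and

$$\chi(z)=\sum_{n:\,\hat g(n)\ne0}\overline{\hat g(n)}\,|\hat g(n)|^z\,\widehat{g^{1+z}}(n).$$

This function is analytic for $\operatorname{Re}z>-1/2$ and bounded on $0\le\operatorname{Re}z\le1$. On the left boundary, $|\chi|\le1$ by Cauchy–Schwarz. On the right boundary, the same bound follows from $|\widehat{g^{2+it}}(n)|\le1$. Hence $|\chi|\le1$ on the strip.

Moreover, $\chi(0)=1$, while $|\chi(1)|<1$ because $|\widehat{g^2}(n)|<1$ for $n\ne0$. Hopf's lemma applied to $1-\operatorname{Re}\chi$ gives $\operatorname{Re}\chi'(0)<0$. Since $\chi'(0)=(I(2)-H(2))/2$, this proves (1).

### 2. Correlations between measurements

Fix times $s=(s_1,\dots,s_r)$ from the schedule, allowing repetitions. Let $y_j$ be the position of one particle at time $s_j$. For $n\in\mathbb Z^r$,

$$\mathbb E\,e(n\cdot y)=\mathbf 1\Big\{\sum_jn_j=0\Big\}\,e^{-2\pi^2(n\cdot s)^2}. \tag{A1}$$

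Consequently, every real $G\in L^2(\mathbb T^N)$ satisfies

$$\operatorname{Var}\sum_mG(x(t_m))=\sum_{k\ne0}|\hat G(k)|^2\sum_{m,l}e^{-2\pi^2|k|^2(t_m-t_l)^2}\le CM\|G\|_2^2 . \tag{A2}$$

Let $K\geq1$ be an integer bounded by a fixed power of $N$. A *relation* of $s$ is a vector $n\in\mathbb Z^r$ with

$$|n|_\infty\le K,\qquad \sum_jn_j=0,\qquad |n\cdot s|\le N .$$

Let $U(s)\subset\mathbb R^r$ be the span of the relations.

For any subspace $U$ of dimension $d$, let $\operatorname{rk}(J)$ be the dimension of its projection on the coordinates $J\subset[r]$. This is the rank function of a matroid, whose *bases* are the sets of $d$ coordinates on which the projection is bijective. Call $B\subset[r]$ *free* if it supports no nonzero vector of $U$. The maximal free sets are the complements of the bases.

**Lemma 1.**

*(i) At most $N^C$ spaces $U(s)$ occur. At most $N^CM^{r-d}$ tuples have $\dim U(s)=d$.*

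*(ii) Suppose $B$ is free for $U(s)$, and the functions $g_j$ are bounded by $C$ and have variation at most $V$. Then*

$$\Big|\mathbb E\prod_{j\in B}g_j(y_j)-\prod_{j\in B}\int g_j\Big|\le C(1+V)K^{-1/2}.$$

*Proof.* There are at most $(2K+1)^{r^2}$ choices of $d$ linearly independent relations. For each choice, select a nonsingular $d\times d$ minor and fix the other $r-d$ times. By Cramer's rule, each remaining time lies in an interval of length $N^C$. Such an interval contains at most $1+N^C/\tau_0$ times of the schedule. This proves (i).

Let $\sigma_Kg$ be the Fejér mean, with multiplier $(1-|n|/K)_+$. The bound $|\hat g(n)|\le V/(2\pi|n|)$ gives

$$\|g-\sigma_Kg\|_2\le CVK^{-1/2}. \tag{A3}$$

Each $y_j$ is uniform, and $\sigma_K$ does not increase the supremum norm. We may therefore replace each $g_j$ by $\sigma_Kg_j$ within the stated error. In the resulting Fourier expansion, no nonzero frequency is a relation. By (A1), all these frequencies together contribute at most $C(2K+1)^re^{-2\pi^2N^2}$. ∎

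### 3. Linear changes of the Fourier indices

Extend $\mu=\mu_p$ by zero from $\mathbb Z$ to $\mathbb R$.

**Lemma 2.** *If $\Gamma$ is an invertible real $d\times d$ matrix that is not a signed permutation matrix, then*

$$\sum_{n\in\mathbb Z^d}\sqrt{\mu^{\otimes d}(n)\,\mu^{\otimes d}(\Gamma n)}\le1-c .$$

*The constant is independent of $\Gamma$ and locally uniform in $p$.*

*Proof.* Both $P(x)=\mu^{\otimes d}(x)$ and $Q(x)=\mu^{\otimes d}(\Gamma x)$ are probability mass functions on $\mathbb R^d$. The sum equals $1-\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so it suffices to find one point at which they differ by a fixed amount.

Let $n_1$ maximize $\mu$ on $\mathbb Z\setminus\{0\}$, and let $n_0$ be the smallest positive integer in its support. Recall that $\mu$ is even and $0<\mu(n_1)<\mu(0)$. If column $j$ of $\Gamma$ has two nonzero entries, then

$$P(n_1\mathbf e_j)=\mu(n_1)\mu(0)^{d-1},\qquad Q(n_1\mathbf e_j)\le\mu(n_1)^2\mu(0)^{d-2}.$$

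Otherwise every column has exactly one nonzero entry, and some column $j$ has an entry $\gamma$ with $|\gamma|\ne1$. Take $x=n_0\mathbf e_j$ if $|\gamma|<1$, and $x=n_0\mathbf e_j/\gamma$ if $|\gamma|>1$. One of $P(x),Q(x)$ is then zero, and the other is $\mu(n_0)\mu(0)^{d-1}$. ∎

### 4. Two standard limit theorems

We use the local limit theorem, uniformly in an exponential tilt [21]. Take a nondegenerate law on $\mathbb R$ with exponential moments near zero, and tilt it by parameters tending to zero. Let $Q_N$ be the law of the centered sum of $N$ independent tilted variables. Then

$$\sup_y\sqrt N\,Q_N([y,y+1])\le C,\qquad \sqrt N\,Q_N\to\lambda\quad\text{vaguely}. \tag{A4}$$

In the nonlattice case, $\lambda$ is a positive multiple of Lebesgue measure. In the lattice case, every subsequence has a further subsequence along which $\lambda$ is a positive multiple of counting measure on a translate of the lattice. We pass to such subsequences without further comment.

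We also use the usual point-process route to stable laws, as in [20].

**Lemma 3.** *For each $N$, let $(\zeta_j)$ be a finite family of complex random variables, and let $\nu_N$ be the sum of their laws on $\mathbb C\setminus\{0\}$. Suppose that $p_N\to p>0$ and*

$$\nu_N(|\zeta|>u)\le Cu^{-p_N}\qquad(u>0). \tag{A5}$$

*Suppose also that, for every $r\ge1$ and every smooth $\varphi\ge0$ compactly supported in $\mathbb C\setminus\{0\}$,*

$$\sum_{j_1,\dots,j_r\ \rm distinct}\mathbb E\prod_{l=1}^r\varphi(\zeta_{j_l})\to\Big(\int\varphi\,d\nu\Big)^r. \tag{A6}$$

*Then, whenever $\delta>0$ and $\nu(|\zeta|=\delta)=0$, the points with $|\zeta_j|>\delta$ converge to the Poisson process of intensity $\nu$ on that set. Their sum converges to the sum of its points.*

*Proof.* For $0\le\varphi\le1$, the Bonferroni inequalities and (A6) give $\mathbb E\prod_j(1-\varphi(\zeta_j))\to\exp(-\int\varphi\,d\nu)$. This is Poisson convergence on compact sets. Condition (A5) controls the points near infinity. ∎

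If $p<2$, integration of (A5) also gives

$$\int_{|\zeta|\le\delta}|\zeta|^2\,d\nu_N\le C\delta^{2-p_N}. \tag{A7}$$

## Appendix B: The regime of rare configurations

Let $I(p)=\rho$, allowing any $p>0$ for now. Define

$$NI(p_N)=\log(M/\sqrt N),\qquad b_N=e^{N\Lambda'(p_N)}/M,\qquad Y_m=\log\Phi(x(t_m))-N\Lambda'(p_N).$$

Then $p_N\to p$ and $Z/b_N=\sum_me^{Y_m}$. With $h=h_{p_N}$,

$$e^{p_NY_m}=\frac{\sqrt N}M\prod_{i=1}^Nh(x_i(t_m)). \tag{B1}$$

It follows that

$$M\,\mathbb P(Y_m\in dy)=\sqrt N\,e^{-p_Ny}Q_N(dy),$$

where $Q_N$ is the law of the centered sum of the $\log f(x_i)$ under $h^{\otimes N}$. By (A4), the variables $\zeta_m=e^{Y_m}$ satisfy (A5). Their intensity converges to the image $\nu$ of $e^{-py}\lambda(dy)$ under $y\mapsto e^y$.

We verify (A6), regarding $\varphi$ as a function of $y$. Take $K=N^{r+4}$.

**Tuples with $U(s)=\{0\}$.** By Fourier inversion,

$$\varphi(y)=\int\psi(\omega)e^{(p_N+i\omega)y}\,d\omega,\qquad \int(1+|\omega|)|\psi(\omega)|\,d\omega\le C .$$

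The functions $g_\omega=hf^{i\omega}$ have modulus $h$ and variation at most $C(1+|\omega|)$. Lemma 1(ii) shows that $\mathbb E\prod_jg_{\omega_j}(y_j)$ and $\prod_j\int g_{\omega_j}$ differ by at most $CK^{-1/2}(1+\sum|\omega_j|)$. The same lemma, applied to $h$, bounds both moduli by $1+CK^{-1/2}$.

The particles are independent. Taking $N$th powers and using (B1), we obtain

$$\mathbb E\prod_{j=1}^r\varphi(Y_{m_j})=(\mathbb E\varphi(Y_1))^r+O\big(M^{-r}N^{r/2+1}K^{-1/2}\big).$$

The error is $O(M^{-r}/N)$. By Lemma 1(i) there are $(1-o(1))M^r$ such tuples, and their entries are distinct. They contribute the limit required in (A6).

**Tuples of distinct times with $\dim U(s)=d\ge1$.** Choose a maximal free set $B$, of size $r-d$, and an index $j_0\notin B$. Up to scaling, there is exactly one nonzero vector of $U(s)$ supported on $B\cup\{j_0\}$. Its entries sum to zero, so it has a nonzero entry at some $j_1\in B$. Therefore $B'=(B\setminus\{j_1\})\cup\{j_0\}$ is also free.

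Write $\Pi=\prod_{j\in B\setminus\{j_1\}}h(y_j)$. Then

$$\mathbb E\Big[\Pi\sqrt{h(y_{j_0})h(y_{j_1})}\Big]=\frac12\mathbb E\prod_{j\in B}h(y_j)+\frac12\mathbb E\prod_{j\in B'}h(y_j)-\frac12\mathbb E\Big[\Pi\Big(\sqrt{h(y_{j_0})}-\sqrt{h(y_{j_1})}\Big)^2\Big].$$

The first two expectations on the right are $1+o(1)$ by Lemma 1(ii). Also $\Pi\ge c$, and (A1) gives

$$\mathbb E\Big(\sqrt{h(y_{j_0})}-\sqrt{h(y_{j_1})}\Big)^2\ge2\big(1-e^{-2\pi^2\tau_0^2}\big)\operatorname{Var}\sqrt h\ge c .$$

The left side of the preceding identity is thus at most $1-c$.

Bound $\varphi(y)$ by $Ce^{p_Ny/2}$ at the indices $j_0,j_1$, by $Ce^{p_Ny}$ on the rest of $B$, and by $C$ elsewhere. Equation (B1) yields

$$\mathbb E\prod_j\varphi(Y_{m_j})\le C(\sqrt N/M)^{r-d}(1-c)^N .$$

By Lemma 1(i), these tuples contribute at most $N^C(1-c)^N$ in total. This proves (A6).

**Proof of Theorem 1(a).** Split $\sum_m\zeta_m$ at the level $\delta$. Lemma 3 gives the limit of the large terms. By (A2) and (A7), the sum of the small terms has variance at most $C\delta^{2-p_N}$.

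If $p<1$, its mean is at most $C\delta^{1-p_N}$ by (A5). If $p>1$, its mean is $1/b_N-\int_{\zeta>\delta}\zeta\,d\nu_N$, and the integral converges to $\int_{\zeta>\delta}\zeta\,d\nu$, again by (A5).

Let $N\to\infty$ and then $\delta\to0$. The limit of $(Z-a)/b_N$ is the sum of the Poisson process of intensity $\nu$, compensated when $p>1$. The translation invariance of $\lambda$, discrete or continuous, gives semistability or stability. For independent experiments, (A2) and (A6) are immediate, and the limit is the same. ∎

**Proof of Theorem 4.** Use the step potential with $\epsilon=1$ and $M=\lfloor s/P_N\rfloor$. Then $\rho=\log2-h_b(\gamma)$ equals $I(p)$ for some $p>0$. The variable $Y_m$ takes values in a translate of $\mathbb Z$. A compression is the event $Y_m\ge y_N$ for one such value $y_N$, and $M\mathbb P(Y_m\ge y_N)\to s$.

The sequence $y_N$ is bounded above by (A5). It is bounded below because $e^{-py}\lambda(dy)$ has infinite mass. Pass to a subsequence with $y_N\to y$, and apply Lemma 3 with $\delta=e^{y-1/2}$. The number of compressions converges to a Poisson variable of mean $s$. ∎

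## Appendix C: The Gaussian regime

Assume $\rho_2<\rho<\rho_3$. Put $\Psi=\Phi/\|\Phi\|_2$ and

$$S(G)=M^{-1/2}\sum_mG(x(t_m)).$$

The left side of (2) is $S(\Psi)-\mathbb ES(\Psi)$.

### 1. Simultaneous truncation

Let $K_0=N^3$ and $\Psi_0=(\sigma_{K_0}f)^{\otimes N}/\|\Phi\|_2$. By (A3) and telescoping, $\|\Psi-\Psi_0\|_2\le CN^{-1/2}$. Also $\Psi_0\ge0$, $|\hat\Psi_0|\le|\hat\Psi|$, and $\|\Psi_0\|_q\le\|\Psi\|_q$ for $q\ge1$.

**Lemma 4.** *There are $\delta>0$ and real trigonometric polynomials $G$, of degree at most $K=3N^4$ in each variable, such that*

$$\|G-\Psi_0\|_2\le4e^{-\delta N},\qquad \|G\|_\infty\le4M^{1/2}e^{-\delta N},\qquad \|\hat G\|_\infty\le6M^{-1/2}e^{-\delta N}.$$

*Proof.* The functions $\Lambda(q)-q\Lambda(2)/2$ and $\tilde\Lambda(q)-q\tilde\Lambda(2)/2$ vanish at $q=2$. Their derivatives there are $I(2)/2$ and $-H(2)/2$. Since $I(2)<\rho<H(2)$, there are $q>2$ and $\delta>0$ with

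$$\|\Psi\|_q^q\le M^{(q-2)/2}e^{-q\delta N},\qquad \sum_k|\hat\Psi(k)|^q\le M^{-(q-2)/2}e^{-q\delta N}. \tag{C1}$$

Put $\eta=e^{-\delta N}$, $A=M^{1/2}\eta$ and $\tilde A=M^{-1/2}\eta$. Then $A\tilde A=\eta^2$, and (C1) implies

$$\int_{\Psi_0>A}\Psi_0^2\le\eta^2,\qquad \sum_{|\hat\Psi_0(k)|>\tilde A}|\hat\Psi_0(k)|^2\le\eta^2 .$$

Obtain $G_1$ from $\Psi_0$ by deleting the Fourier coefficients of modulus greater than $\tilde A$. Let $R=G_1\mathbf 1\{|G_1|>2A\}$. Pointwise,

$$|R|\le2|G_1-\Psi_0|+\Psi_0\mathbf 1\{\Psi_0>A\}.$$

Hence $\|R\|_2\le3\eta$, and

$$\|\hat R\|_\infty\le\|R\|_1\le\frac{\|R\|_2^2}{2A}\le5\tilde A .$$

The function $G_2=G_1-R$ therefore satisfies $\|G_2-\Psi_0\|_2\le4\eta$, $\|G_2\|_\infty\le2A$ and $\|\hat G_2\|_\infty\le6\tilde A$.

To restore a polynomial degree, put $K_1=NK_0$ and convolve in each variable with $\mathcal D_{K_0+K_1}\mathcal D_{K_1}/(2K_1+1)$, where $\mathcal D_n$ is the Dirichlet kernel. The multiplier lies in $[0,1]$, equals one on $[-K_0,K_0]$, and vanishes outside $[-K,K]$. By Cauchy–Schwarz, the kernel has $L^1$ norm at most $(1+1/N)^{1/2}$. The convolution thus fixes $\Psi_0$, does not increase the modulus of any Fourier coefficient, and increases the supremum norm by a factor at most $\sqrt e$. ∎

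The first bound in (C1) needs only $\rho>\rho_2$. It is Lyapunov's condition for $Z^{\rm ind}$.

By (A2), the centered versions of $S(\Psi)$ and $S(G)$ differ by $o(1)$ in $L^2$. Moreover, $\mathbb ES(G)=\sqrt M\hat G(0)\to0$ and $\|G\|_2\to1$. It suffices to prove that the moments of $S(G)$ converge to the Gaussian moments.

### 2. A bound for linear relations

Regard $(k_1,\dots,k_r)\in(\mathbb Z^N)^r$ as an $N\times r$ matrix. For a rational subspace $U\subset\mathbb R^r$ of dimension $d$, and trigonometric polynomials $G_j$, define

$$T_U(G_1,\dots,G_r)=\sum_{\text{all rows in }U}\ \prod_{j=1}^r\hat G_j(k_j).$$

**Lemma 5.** *There are integers $\ell_1,\ell_2\ge0$, depending only on $U$, with $\ell_1-\ell_2=r-2d$ and the following property. If $\|G_j\|_2\le2$, $\|G_j\|_\infty\le A$ and $\|\hat G_j\|_\infty\le\tilde A$ for all $j$, then*

$$|T_U(G_1,\dots,G_r)|\le2^r\tilde A^{\ell_1}A^{\ell_2}.$$

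*If $\ell_1=\ell_2=0$, then $[r]$ is the disjoint union of two bases.*

*Proof.* We use two theorems of Edmonds [19] about a matroid on a finite set $E$:

- It has two disjoint bases if $|E\setminus X|\ge2(\operatorname{rk}E-\operatorname{rk}X)$ for all $X\subset E$.
- It is covered by two bases if $|X|\le2\operatorname{rk}X$ for all $X\subset E$.

Choose $J\subset[r]$ maximizing $|J|-2\operatorname{rk}J$. Let $U_0\subset\mathbb R^{J^c}$ consist of the vectors of $U$ that vanish on $J$. Its dimension is $d_0=d-\operatorname{rk}J$, and its rank function is $X\mapsto\operatorname{rk}(X\cup J)-\operatorname{rk}J$.

By maximality, the first condition holds for the restriction to $J$, and the second holds for $U_0$. The restriction therefore has two disjoint bases, which leave $\ell_1=|J|-2\operatorname{rk}J$ indices of $J$ unused. Taking complements of two covering bases, $U_0$ has two disjoint maximal free sets. They leave $\ell_2=2d_0-|J^c|$ indices of $J^c$ unused. These numbers satisfy $\ell_1-\ell_2=r-2d$.

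Fix $(k_j)_{j\in J}$. Its integer extensions with rows in $U$, if there are any, form a coset $k^0+(U_0\cap\mathbb Z^{J^c})^N$. The sum of $\prod_{j\notin J}\hat G_j(k_j)$ over this coset equals

$$\int\prod_{j\notin J}G_j(z_j)\,e(-k_j^0\cdot z_j)\,dz,$$

with Haar measure on the annihilator of $(U_0\cap\mathbb Z^{J^c})^N$. On each free set, the variables $z_j$ are independent and uniform. Cauchy–Schwarz on the two free sets bounds the integral by $2^{|J^c|}A^{\ell_2}$.

The vector $(k_j)_{j\in J}$ is determined by its entries on either of the two disjoint bases of $J$. A second application of Cauchy–Schwarz bounds the sum of $\prod_{j\in J}|\hat G_j(k_j)|$ by $2^{|J|}\tilde A^{\ell_1}$. This proves the inequality.

If $\ell_1=\ell_2=0$, then $r=2d$ and the maximum of $|X|-2\operatorname{rk}X$ is zero. The second theorem covers $[r]$ by two bases, which must be disjoint. ∎

### 3. Proof of Theorem 1(b)

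Fix $r$, and use the value of $K$ from Lemma 4 to define relations. Expand $\mathbb E\prod_jG(x(s_j))$ in Fourier series. By (A1), the matrices with a row outside $U(s)$ contribute at most $(2K+1)^{Nr}e^{-2\pi^2N^2}$. This is negligible even after summation over all $M^r$ tuples. Hence

$$\mathbb ES(G)^r=M^{-r/2}\sum_sT(s)+o(1),$$

where

$$T(s)=\sum_{\text{all rows in }U(s)}e^{-2\pi^2|\sum_js_jk_j|^2}\prod_j\hat G(k_j)=\mathbb E_v\,T_{U(s)}\big(G(\cdot+vs_1),\dots,G(\cdot+vs_r)\big).$$

By Lemma 1(i), we may discard all tuples for which $M^{r/2-d}|T(s)|\le Ce^{-cN}$, where $d=\dim U(s)$.

Translations preserve the three norms in Lemma 5. Lemmas 4 and 5 therefore give

$$M^{r/2-d}|T(s)|\le Ce^{-(\ell_1+\ell_2)\delta N}.$$

Only the case $\ell_1=\ell_2=0$ remains. After a reordering of the coordinates, it has $r=2d$ and $U(s)=\{(n,\Gamma n):n\in\mathbb R^d\}$ with $\Gamma$ invertible.

In this case Cauchy–Schwarz bounds the multilinear sum over $U(s)$ by the product of the $\ell^2$ norms of its arguments. We have $|\hat G|\le|\hat\Psi|+|\hat G-\hat\Psi_0|$, and the last term has exponentially small $\ell^2$ norm. Since $|\hat\Psi|^2=\mu_2^{\otimes N}$,

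$$|T(s)|\le\Big[\sum_{n\in U(s)\cap\mathbb Z^r}e^{-2\pi^2(n\cdot s)^2}\prod_{j=1}^r\sqrt{\mu_2(n_j)}\Big]^N+Ce^{-\delta N}. \tag{C2}$$

By Lemma 2, the bracket is at most $1-c$ unless $\Gamma$ is a signed permutation. Since the entries of every vector in $U(s)$ sum to zero, such a space is spanned by the vectors $\mathbf e_i-\mathbf e_j$ of a perfect matching of $[r]$.

Without its Gaussian factor, the bracket then equals one. If $s_i\ne s_j$ for a matched pair, the term $n=n_0(\mathbf e_i-\mathbf e_j)$, with $n_0$ as in Lemma 2, is multiplied by at most $e^{-2\pi^2\tau_0^2}$. The bracket is again at most $1-c$.

In the remaining tuples, the times coincide in pairs and $U(s)$ is exactly the space of that matching. For them, $T(s)=\|G\|_2^r\to1$. Each matching has $(1-o(1))M^{r/2}$ such tuples, because at most $N^CM^{r/2-1}$ tuples have a larger space. The odd moments therefore tend to zero, and the even moments tend to $(r-1)!!$. ∎

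## Appendix D: The dual random energy model

Put $\alpha=\tau v$ and $D(u)=M^{-1}\sum_{m=1}^Me(mu)$. For $|u|\le1/2$,

$$|D(u)|=\frac{|\sin\pi Mu|}{M|\sin\pi u|}\le\min\Big(1,\frac1{2M|u|}\Big). \tag{D1}$$

Let $\mathcal K$ contain one vector from each pair $\pm k\neq0$ with $\hat\Phi(k)\ne0$. For each $\alpha$, the following series converges in $L^2(d\theta)$:

$$\frac{Z-1}{b_N}=\sum_{k\in\mathcal K}\operatorname{Re}\zeta_k,\qquad \zeta_k=\frac{2\hat\Phi(k)}{b_N}\,e(k\cdot\theta)\,D(k\cdot\alpha).$$

The *dual REM* is the family $(\zeta_k^*)$ obtained by replacing the pairs $(k\cdot\theta,k\cdot\alpha)$ with independent uniform points of $\mathbb T^2$. Let $\nu_N^*$ be its intensity. In both phases we shall show that $\nu_N^*$ satisfies (A5), that it converges vaguely to a measure $\nu$, and that

$$\mathbb P(|\zeta_k^*|>\delta)\le C_\delta\sqrt N\,m_k,\qquad m_k=\mu_{p_N}^{\otimes N}(k). \tag{D2}$$

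### 1. The intensity for $\rho_3<\rho<\rho_4$

Choose $NH(p_N)=\log(M\sqrt N)$ and $b_N=e^{N\tilde\Lambda'(p_N)}$. Then $p_N\to p\in(1,2)$, and

$$(|\hat\Phi(k)|/b_N)^{p_N}=M\sqrt N\,m_k .$$

By (D1), $\int_{\mathbb T}|D|^{p_N}\le C/M$. Markov's inequality gives (D2).

The counting measure of the numbers $y=\log(|\hat\Phi(k)|/b_N)$, over all $k$ with $\hat\Phi(k)\neq0$, is $M\sqrt N e^{-p_Ny}Q_N(dy)$. Here $Q_N$ is the law of the centered sum of the $\log|\hat f(k_i)|$ under $\mu_{p_N}^{\otimes N}$. We remove the atom for $k=0$, whose position tends to infinity. After the substitution $u=s/M$, the measure $\nu_N^*$ is the image of

$$\tfrac12\sqrt N\,e^{-p_Ny}Q_N(dy)\,ds\,d\vartheta,\qquad |s|\le M/2,\quad\vartheta\in\mathbb T,$$

under $(y,s,\vartheta)\mapsto2e^y|D(s/M)|e(\vartheta)$.

For fixed $s$, Eqs. (A4) and (D1) bound the mass mapped into $\{|\zeta|>x\}$ by $Cx^{-p_N}\min(1,|s|^{-p_N})$. This is uniformly integrable in $s$ because $p>1$, so (A5) holds. Dominated convergence gives $\nu_N^*\to\nu$, where $\nu$ is the image of $\frac12e^{-py}\lambda(dy)\,ds\,d\vartheta$ under

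$$(y,s,\vartheta)\mapsto2e^y\Big|\frac{\sin\pi s}{\pi s}\Big|\,e(\vartheta).$$

This measure is rotation invariant. It has the scaling property of index $p$ under every dilation $e^l$ for which $\lambda$ is invariant under translation by $l$.

### 2. The intensity for $\rho>\rho_4$

Take $p_N=1$ and $b_N=e^{N\tilde\Lambda(1)}/M$. With $u$ uniform on $[-1/2,1/2]$,

$$|\zeta_k^*|=2m_k\,\frac{|\sin\pi Mu|}{|\sin\pi u|}.$$

Thus $\mathbb P(|\zeta_k^*|>x)\le2m_k/x$, which gives both (A5) and (D2).

We have $\max_km_k=\mu_1(0)^N\to0$. Since $\rho>H(1)$, the law of large numbers shows that the modes with $Mm_k\ge e^{cN}$ have total weight $1-o(1)$. For these modes, $|\sin\pi Mu|$ oscillates many times on the scale $u\asymp m_k$, with mean $2/\pi$. Uniformly over them, for fixed $x>0$,

$$\mathbb P(|\zeta_k^*|>x)=(1+o(1))\,\frac{4m_k}{\pi x}\cdot\frac2\pi .$$

Since $\sum_{k\in\mathcal K}m_k\to1/2$, the rotation-invariant limit satisfies $\nu(|\zeta|>x)=4/(\pi^2x)$. Its image under $\operatorname{Re}$ has density $4/(\pi^3x^2)$ on $\mathbb R\setminus\{0\}$. This is the Lévy measure of the Cauchy law in Theorem 2(b).

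### 3. Comparison with the gas

Let $k_1,\dots,k_d$ be linearly independent. The vector $(k_j\cdot\theta)_j$ is uniform on $\mathbb T^d$. It is independent of $(k_j\cdot\alpha)_j$, whose density on $\mathbb T^d$ is

$$\sum_{n\in\mathbb Z^d}\exp\Big(-2\pi^2\tau^2\Big|\sum_jn_jk_j\Big|^2\Big)\,e(n\cdot u). \tag{D3}$$

The vectors $\sum_jn_jk_j$ lie in a space of dimension $d$ and are at mutual distance at least one. Hence (D3) is bounded by a constant depending only on $d$ and $\tau_0$. In particular, the true intensity satisfies $\nu_N\le C\nu_N^*$, and

$$\mathbb P\big(|\zeta_{k_j}|>\delta\text{ for all }j\le d\big)\le C_\delta N^{d/2}\prod_{j=1}^dm_{k_j}. \tag{D4}$$

In both phases $\mu_{p_N}(|n|>K)\le CK^{-c}$. Take $K$ to be a sufficiently large power of $N$. By (D4), the probability that some mode outside $[-K,K]^N$ has $|\zeta_k|>\delta$ is at most $C_\delta N^{3/2}K^{-c}\to0$. These modes also contribute nothing to the limit of $\nu_N^*$. We verify (A6) for the remaining ones.

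**Generic tuples.** Call $(k_1,\dots,k_r)$ *generic* if, for every $j$, at least $c_0N$ rows of its matrix equal $\pm n_0\mathbf e_j$. For small $c_0>0$, the binomial tail bound gives

$$\sum_{\text{nongeneric}}\prod_jm_{k_j}\le e^{-cN}. \tag{D5}$$

A generic tuple satisfies $|\sum_jn_jk_j|^2\ge c_0N|n|^2$. It is therefore linearly independent, and its density (D3) is $1+o(1)$ uniformly. By (D2) and (D5), the generic tuples contribute

$$(1+o(1))\Big[\Big(\int\varphi\,d\nu_N^*\Big)^r+o(1)\Big]\to\Big(\int\varphi\,d\nu\Big)^r .$$

By (D4) and (D5), the other linearly independent tuples contribute $o(1)$.

**Linearly dependent tuples of distinct modes.** Group these by the span $U$ of their rows. There are at most $(2K+1)^{r^2}$ groups. Fix one, of dimension $d<r$, and choose a basis $B$ and an index $j_0\notin B$. Every tuple in the group is determined by $(k_j)_{j\in B}$, and

$$k_{j_0}=\sum_{j\in B}\gamma_jk_j$$

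with coefficients depending only on $U$. Some $\gamma_{j_1}$ is nonzero. Replacing $k_{j_1}$ by $k_{j_0}$ gives another linearly independent family, and acts on each row by an invertible matrix $\Gamma$. This matrix is not a signed permutation, since $k_{j_0}\ne\pm k_{j_1}$.

Apply (D4) to both families and take the geometric mean of the two bounds. By Lemma 2, the group contributes at most

$$CN^{d/2}\Big[\sum_{n\in\mathbb Z^d}\sqrt{\mu_{p_N}^{\otimes d}(n)\,\mu_{p_N}^{\otimes d}(\Gamma n)}\Big]^N\le CN^{d/2}(1-c)^N .$$

Summing over the polynomially many groups proves (A6).

### 4. Proof of Theorem 2

By Lemma 3, $\sum_k\operatorname{Re}\zeta_k\,\mathbf 1\{|\zeta_k|>\delta\}$ converges to the corresponding symmetric compound Poisson sum, for every $\delta$ with $\nu(|\zeta|=\delta)=0$.

The moduli $|\zeta_k|$ depend only on $\alpha$. Given $\alpha$, the remaining terms are centered and orthogonal in $\theta$. By (A7), their sum has second moment at most $C\delta^{2-p_N}$.

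Letting $N\to\infty$ and then $\delta\to0$ gives the symmetric infinitely divisible law with no Gaussian part whose Lévy measure is the image of $\nu$ under $\operatorname{Re}$. Sections D.1 and D.2 identify it in cases (a) and (b). ∎
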